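# Weisfeiler and Leman Run Out of Loops: The Limit of the Loopy Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-loopy Weisfeiler-Leman test ($r$-ℓWL) refines node colors along cycles of length at most $r+2$, and it becomes strictly stronger with every $r$. We ask what it converges to. The limit, $\infty$-ℓWL, identifies every graph of treewidth at most two. However, it is not isomorphism: it fails on a pair with 26 nodes and on a pair of maximum degree four. Our main result is that deciding whether two graphs are equivalent at all levels is $\mathsf{C_=P}$-complete. This holds already for bounded degree, where isomorphism is decidable in polynomial time. Unless the polynomial hierarchy collapses, neither the success nor the failure of the test has efficiently checkable certificates.

## 1 Introduction

Message passing Graph Neural Networks (GNNs) separate no more graphs than the Weisfeiler-Leman test, 1-WL (Xu et al., 2019; Morris et al., 2019). Stronger architectures are therefore often arranged in hierarchies that trade computation for expressivity. For the standard hierarchy, $k$-WL, the end point is clear: any two non-isomorphic graphs are separated once $k$ is large enough.

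Paolino et al. (2024) proposed a hierarchy suited to sparse graphs such as molecules. In their test $r$-ℓWL, a node receives the color sequence of every simple path of length at most $r$ between two of its neighbors. The levels increase strictly, and no fixed $k$-WL bounds all of them.

For this hierarchy the end point is not clear. At the top level, a node sees every cycle through it, Hamiltonian cycles included, and the resulting colors are fed back until they stabilize. But it sees these cycles one at a time. This suggests our question: *which pairs of graphs are eventually separated as $r$ grows?*

**Main Contributions.** We study the limit $\infty$-ℓWL of the hierarchy. On graphs of treewidth at most two, which include all cactus and outerplanar graphs, it coincides with isomorphism (Theorem 1). In general it does not, even at maximum degree four (Theorem 2). We then determine exactly how hard it is to describe the pairs it misses: recognizing them is complete for the exact counting class $\mathsf{C_=P}$, even at bounded degree (Theorem 3). On such graphs, the limit is thus weaker than isomorphism and, unless $\mathsf P=\mathsf{NP}$, harder to decide.

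## 2 Related Work

Michel et al. (2023) and Graziani et al. (2024) aggregate over simple paths that start at a node. Paolino et al. (2024) use paths that close to cycles. These works show that long paths or cycles overcome limitations of WL. Earlier, Fürer (2017) observed that cycle counts separate a pair built by the method of Cai, Fürer and Immerman (1992), CFI for short. Bouritsas et al. (2023) obtain a complete invariant from *all* substructures on $n-1$ nodes, assuming the reconstruction conjecture. We know of no study of the limit of the loopy hierarchy.

On the positive side, 3-WL identifies graphs of treewidth two (Kiefer and Neuen, 2022), and a recent preprint extends this to planar graphs (García et al., 2026). Bause et al. (2025) design GNNs that identify outerplanar graphs. These results do not transfer by simulation, since we show that $\infty$-ℓWL does not subsume 3-WL.

Deciding $k$-WL equivalence is $\mathsf P$-complete for fixed $k$ (Grohe, 1999). A recent preprint proves $\mathsf{EXPTIME}$-completeness when $k$ is part of the input (OpenAI, 2026). Equivalence for all $k$ at once is just isomorphism. The closest result to Theorem 3 is by Böker et al. (2019): deciding whether two graphs have equal homomorphism counts from all cliques is $\mathsf{C_=P}$-complete. That problem compares linearly many numbers and is easy at bounded degree. Ours compares exponentially many numbers that depend on an evolving coloring.

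Our constructions use the parity technique of Cai et al. (1992) and Fürer (2001), and we compare homomorphism counts as in Roberson (2022). Curticapean (2024) used differences between CFI graphs to isolate hard counts. The ingredient we add is to make certain fibers so small that a simple cycle has no room, or exactly enough room, to detect the parity.

## 3 Preliminaries

### 3.1 Graph Invariants

Graphs are finite, simple and undirected. An invariant *separates* two graphs if it takes different values on them. It *identifies* $G$ if it separates $G$ from every graph not isomorphic to $G$. Two invariants are *incomparable* if each separates a pair that the other does not.

We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. We index $k$-WL so that 3-WL is the two-dimensional folklore test. It determines $\hom(F,\cdot)$ for every $F$ of treewidth at most two (Dvořák, 2010; Dell et al., 2018). Subgraph GNNs determine $\hom(F,\cdot)$ whenever deleting one node turns $F$ into a forest (Zhang et al., 2024, Theorem 3.4).

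### 3.2 Counting Complexity

The class $\mathsf{GapP}$ consists of the differences of two $\#\mathsf P$ functions. It is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many terms. A language is in $\mathsf{C_=P}$ if it is the zero set of a $\mathsf{GapP}$ function (Fenner et al., 1994). The standard complete problem asks whether a Boolean circuit accepts exactly half of its inputs (see Wagner, 1986). The class contains $\mathsf{coNP}$, and its complete problems lie outside the polynomial hierarchy unless that hierarchy collapses (Toda and Ogiwara, 1992). All reductions are polynomial-time many-one.

## 4 The Limit of the Loopy Weisfeiler-Leman Algorithm

We treat edges and cycles together.

**Definition 1.** A *loop* of length $k\ge2$ at $v$ is a tuple $(v_0,\dots,v_{k-1})$ of distinct nodes such that $v_0=v$ and cyclically consecutive nodes are adjacent. Its *word* under a coloring $\chi$ is $(\chi(v_0),\dots,\chi(v_{k-1}))$. Its *chord set* consists of the $i\in\{2,\dots,k-2\}$ for which $v_i$ is adjacent to $v_0$.

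The loops of length $q+2$ at $v$ correspond to the path neighborhood $\mathcal N_q(v)$ of Paolino et al. (2024). For finite $r$, the following is therefore their test.

**Definition 2.** Let $r\in\mathbb N\cup\{\infty\}$. Starting from a constant coloring, $r$-ℓWL iterates
$$c^{(t+1)}(v)=\mathrm{HASH}\Big(c^{(t)}(v),\ \{\!\{\,c^{(t)}\text{-words of the loops at }v\text{ of length}\le r+2\,\}\!\}\Big),$$
where HASH is injective. The variant $r$-ℓWL⁺ records the chord set along with each word. To compare two graphs, we run the test on their disjoint union. They are *equivalent* if each stable color occurs equally often in both, and separated otherwise.

The variant $r$-ℓWL⁺ is the test with atomic types from Appendix G.3 of Paolino et al. (2024). On graphs with $n$ nodes, $\infty$-ℓWL agrees with $(n-2)$-ℓWL. Hence it separates a pair exactly when some finite level does.

## 5 Expressivity of $\infty$-ℓWL

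We first examine where the hierarchy converges to isomorphism. All proofs are in the appendix.

### 5.1 Graphs That the Limit Identifies

No fixed level identifies all cycles, since $r$-ℓWL cannot separate $C_{2k}$ from two copies of $C_k$ when $k>r+2$. The limit does much better.

**Theorem 1.** $\infty$-ℓWL identifies every graph of treewidth at most two.

The second graph in a comparison is arbitrary. The proof performs series-parallel reductions on whole color classes, and shows that the loop counts of the reduced graph can be recovered from the original ones.

### 5.2 Graphs That No Level Separates

A loop uses at most four edges at a set of two nodes. If the difference between two graphs can only be detected by passing through such a set more often, longer loops do not help.

**Theorem 2.**

i) There are two graphs on 26 nodes that are $\infty$-ℓWL equivalent, but are separated by Subgraph GNNs, by 3-WL, and by $6$-ℓWL⁺.

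ii) There are two non-isomorphic graphs on 130 nodes, of maximum degree four, that are $\infty$-ℓWL⁺ equivalent.

For every $k$, some level separates a pair that $k$-WL does not (Paolino et al., 2024, Corollary 1). Together with Theorem 2, this gives the following. Its second part answers, for $r\ge6$, a question left open in their Appendix G.3.

**Corollary 1.** $\infty$-ℓWL is incomparable to $k$-WL for every $k\ge3$. For $6\le r\le\infty$, $r$-ℓWL⁺ separates strictly more pairs than $r$-ℓWL.

## 6 Complexity of $\infty$-ℓWL

Computing the colors of $\infty$-ℓWL requires counting Hamiltonian cycles. This alone says little about the equivalence relation: a complete invariant may be arbitrarily expensive, and its equivalence relation is still just isomorphism. One could therefore hope for a simple description of the equivalent pairs. Our main result rules this out under standard assumptions.

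**Theorem 3.** Deciding whether two graphs are $\infty$-ℓWL equivalent is $\mathsf{C_=P}$-complete, even if their maximum degree is bounded by a suitable absolute constant. The same holds for $\infty$-ℓWL⁺, and for both tests at a finite level $r$ given in the input.

For hardness, we turn a circuit $C$ into two graphs with transitive symmetries on their color classes, so that refinement cannot split these classes. Certain classes are so small that every loop detecting a difference must fill them completely. As a result, for *every* word, the difference of the loop counts is a multiple of the single number $\sum_x(-1)^{C(x)}$. If this number vanishes, all differences vanish together.

Isomorphism of bounded-degree graphs is decidable in polynomial time (Luks, 1982). In contrast, Theorem 3 has the following immediate consequence.

**Corollary 2.** Unless $\mathsf P=\mathsf{NP}$, no polynomial-time computable invariant separates exactly the same bounded-degree pairs as $\infty$-ℓWL. Unless the polynomial hierarchy collapses, $\infty$-ℓWL equivalence is in neither $\mathsf{NP}$ nor $\mathsf{coNP}$.

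**Limitations.** These are worst-case results about exact refinement. They do not concern the accuracy of trained networks. The degree bound in Theorem 3 is large, and we have not optimized it.

## 7 Conclusion

The loopy hierarchy converges to isomorphism on graphs of treewidth two. In general it converges to a strictly coarser, $\mathsf{C_=P}$-complete relation. Since the limit identifies all graphs of maximum degree two and fails at degree four, only degree three remains open. We also do not know whether it identifies all planar graphs.

# Appendix

## A Preparation for Proofs

Fix a coloring $\chi$ of $G\sqcup H$. Let $N_G(w,K)$ be the number of loops in $G$ with $\chi$-word $w$ whose chord set contains $K$.

**Lemma 1.**

a) Suppose that each color occurs equally often in $G$ and $H$, and that in each graph the $\chi$-preserving automorphisms act transitively on every color class. If $N_G(w,\emptyset)=N_H(w,\emptyset)$ for all $w$, the graphs are $\infty$-ℓWL equivalent. If $N_G(w,K)=N_H(w,K)$ for all $w$ and $K$, they are $\infty$-ℓWL⁺ equivalent.

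b) Suppose that $\chi$ is a function of the stable 1-WL coloring. If $N_G(w,\emptyset)\neq N_H(w,\emptyset)$ for a word of length at most $r+2$, then $r$-ℓWL separates the graphs.

*Proof.* a) Dividing by the class size shows that the number of loops at $v$ with word $w$ depends only on $w$ and $\chi(v)$. Under the second hypothesis, inclusion-exclusion gives the same for each exact chord set. By induction, every $c^{(t)}$ is a function of $\chi$.

b) The number of loops at $v$ with word $w$ is a function of the stable $r$-ℓWL color of $v$. Summing over $v$ shows that equivalent graphs have equal totals. ∎

Our constructions start from the following object.

**Definition 3.** A *base* is a graph $Q$ whose edges carry nonzero labels $\lambda_e$ from a finite $\mathbb F_2$-vector space $\Lambda$. We write $U_u$ for the span of the labels at a node $u$, and $U_u^*$ for its dual. An edge set $D$ is *balanced* if
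$$\sum_{e\in D,\ e\ni u}\lambda_e=0\qquad\text{for every node }u.$$
The base is *irreducible* if its balanced sets are exactly $\emptyset$ and $E(Q)$.

## B Appendix for Section 5.1

We prove a statement about labeled graphs that is suited to induction. A *labeled graph* has a color on each node and a label on each arc, that is, on each ordered pair of adjacent nodes. A label $a$ determines the colors of both ends and the label $\bar a$ of the reverse arc. We call $a$ *oriented* if $a\ne\bar a$ although both ends have the same color. In this section, the word of a path or loop is its sequence of arc labels, and $\bar\omega$ denotes the word of the reversal of a path with word $\omega$.

A labeled graph is *loop-regular* if, for every word $w$, the following hold.

- **(R1)** The number of loops at $v$ with word $w$ depends only on the color of $v$.
- **(R2)** For each oriented label $a$, all arcs labeled $a$ begin the same number of loops with word $w$.

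**Lemma 2.** Let $G\sqcup H$ be loop-regular, with each color occurring equally often in $G$ and $H$. If $G$ has treewidth at most two, some isomorphism $G\to H$ preserves colors and labels.

*Proof.* We use induction on $|V(G)|$, the empty case being trivial. Choose a node of $G$ of degree at most two, and let $A$ be its color class in $G\sqcup H$. By (R1) for loops of length two, all nodes of $A$ have the same multiset of outgoing labels. We call the components of the subgraph induced by $A$ *pieces*. Deleting $A$ preserves all hypotheses.

**Step 1: components and pendant pieces.** In each of the following cases we delete $A$, apply induction, and extend the isomorphism.

- The nodes of $A$ have no neighbors outside $A$. The pieces are then single nodes, edges or cycles. By (R1) they are all isomorphic as labeled graphs, so $G$ and $H$ contain equally many.
- The nodes of $A$ are leaves attached outside $A$. By (R1), all nodes of the neighboring color carry equally many of them.
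- Some piece is an edge whose ends have a common neighbor. By (R1) this holds for all pieces, and all nodes of the neighboring color carry equally many such triangles.

In the remaining cases, each piece is the interior of a path with two distinct ends outside $A$. Up to reversal, all these paths have the same word $\omega$. It has the form $(p,q)$, or the form $(p,m,\bar p)$ with $m=\bar m$. We call the directed paths with word $\omega$ *threads*. Let $R$ be the set of pairs (start, end) of threads.

**Step 2: all threads look alike.** Apply (R1) at the first interior node of a thread $\tau$. This node determines $\tau$, except when $\omega=(p,\bar p)$, where it determines $\tau$ up to reversal. We obtain:

> $(*)$ The number of loops that begin with $\tau$ and continue with a given word $w$ is independent of $\tau$. If $\omega=(p,\bar p)$, this holds for the sum of the numbers for $\tau$ and its reversal.

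Taking $w=\bar\omega$ counts the other threads with the same start and end as $\tau$. This number is unchanged by reversal if $\omega=\bar\omega$. Hence every pair in $R$ is joined by the same number $\mu\ge1$ of threads.

If $\omega=\bar\omega$, then $R=R^{-1}$. Otherwise, taking $w=\omega$ shows that $R=R^{-1}$ or $R\cap R^{-1}=\emptyset$.

Taking for $w$ a single label leaves three possibilities:

1. No pair in $R$ is adjacent.
2. All pairs in $R$ are arcs with the same label $b$.
3. $\omega=(p,\bar p)$, and all pairs in $R$ are arcs labeled $b$ or $\bar b$, where $b$ is oriented.

In case 3, (R2) shows that *every* edge with labels $b,\bar b$ carries $\mu$ pieces. We delete $A$, apply induction, and extend the isomorphism.

**Step 3: replacing threads by arcs.** In cases 1 and 2, delete $A$ and make every pair in $R$ an arc with a new label $a$, overwriting $b$ if present. The reverse arcs receive $\bar a$, where $a=\bar a$ exactly if $R=R^{-1}$. The new graph $G'$ is a minor of $G$, so its treewidth is at most two. Every labeled isomorphism $G'\to H'$ extends to the original graphs, since all $a$-arcs replace the same configuration. It remains to check loop-regularity.

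The indicator of each label in the new graph is a fixed linear combination of the indicators of old labels, $R$ and $R^{-1}$. So it suffices to count cyclic tuples of $k$ distinct nodes outside $A$ whose steps lie in prescribed relations of these kinds.

Let $k\ge3$, and suppose that $j$ steps are prescribed to lie in $R$ or $R^{-1}$. Distinct steps have distinct unordered pairs of ends, and hence use different pieces. Therefore $\mu^j$ times our count equals the number of old loops whose word has $\omega$ or $\bar\omega$ at these steps. This identity remains true with the first node fixed, or with a first arc of an old label fixed. It gives (R1) for $k\ge3$ and (R2) for the old labels.

For $k=2$, (R2) is trivial. For (R1), the number of $R$-successors of a node is its number of outgoing $p$-arcs divided by $\mu$, and similarly for $R^{-1}$.

Finally, suppose that $a$ is oriented. Then $\omega\neq\bar\omega$. To count the loops beginning with a given $a$-arc, fix one thread for that arc, substitute at the other steps as above, and apply $(*)$. This gives (R2) for $a$, and reversing loops gives it for $\bar a$. ∎

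*Proof of Theorem 1.* Let $G$ have treewidth at most two, and let $H$ be equivalent to $G$. Use the stable coloring $c$, and label each arc $(u,v)$ by $(c(u),c(v))$. Stability gives (R1), and no label is oriented. Lemma 2 yields $G\cong H$. ∎

## C Appendix for Section 5.2

### C.1 Parity Graphs

Let $Q$ be an irreducible base and $b\in\mathbb F_2^{E(Q)}$. The graph $X(b)$ has nodes $(u,x)$ with $u\in V(Q)$ and $x\in U_u^*$. For every edge $e=uv$ of $Q$, we set
$$(u,x)\sim(v,y)\iff x(\lambda_e)+y(\lambda_e)=b_e .$$
The nodes with first coordinate $u$ form the *fiber* of $u$. We color nodes by their fibers, so the word of a loop is a closed walk in $Q$. These colors are only a tool for the proof and are not part of the input.

Fix an edge $e_0$, and put $X=X(0)$ and $X'=X(\mathbf 1_{e_0})$. A *lift* of a homomorphism $\varphi:F\to Q$ is a homomorphism $F\to X(b)$ with first coordinate $\varphi$.

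**Lemma 3.**

a) The fiber-preserving automorphisms of $X(b)$ act transitively on each fiber.

b) For every edge $e$, some fiber-preserving bijection $X\to X'$ preserves adjacency and non-adjacency, except between the two fibers of $e$.

c) We have $\hom(F,X)\ge\hom(F,X')$, strictly if some $\varphi:F\to Q$ has no lift to $X'$. The identity of $Q$ has no such lift. In particular, $X\not\cong X'$.

*Proof.* Given $t_u\in U_u^*$ for every $u$, the map $(u,x)\mapsto(u,x+t_u)$ is an isomorphism $X(b)\to X(b+\delta t)$, where $(\delta t)_{uv}=t_u(\lambda_{uv})+t_v(\lambda_{uv})$.

a) If all $t_u$ are restrictions of one functional on $\Lambda$, then $\delta t=0$.

b) For every edge set $D$,
$$\sum_{e\in D}(\delta t)_e=\sum_u t_u\Big(\sum_{e\in D,\ e\ni u}\lambda_e\Big).$$
So the orthogonal complement of the image of $\delta$ is the space of balanced sets. By irreducibility, the image consists of all vectors of even weight. Thus $X'$ is fiber-preservingly isomorphic to $X(\mathbf 1_e)$, which differs from $X$ only above $e$.

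c) The lifts of $\varphi$ are the solutions of a linear system. Its left-hand side is the same for both graphs, and for $X$ it is homogeneous. Hence it has at least one solution for $X$, and at least as many as for $X'$. For the identity and $X'$, adding all equations gives $0=1$. ∎

**Lemma 4.** Let $S\subseteq E(Q)$, and suppose that no loop of $X$ or $X'$ has a word that traverses all edges of $S$. Then $X$ and $X'$ are $\infty$-ℓWL equivalent. If every edge above $S$ also has an end of degree two, they are $\infty$-ℓWL⁺ equivalent.

*Proof.* A word $w$ that occurs in either graph misses some $e\in S$. Lemma 3b) then gives $N_X(w,\emptyset)=N_{X'}(w,\emptyset)$. Both ends of a chord have degree at least three. Under the additional hypothesis, no chord lies above $e$, so the same bijection works for every $K$. Apply Lemma 1a). ∎

### C.2 Proof of Theorem 2

Let $\alpha,\beta,\gamma$ be the nonzero elements of $\mathbb F_2^2$. A *junction* is a node with exactly three edges, labeled $\alpha,\beta,\gamma$. Its fiber has four nodes, and a balanced set contains all or none of its edges. A node whose edges all have the same label has a fiber of two nodes.

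*Proof of i).* Let $Q$ be the wheel with rim $w_0,\dots,w_5$ and hub $h$. Label the rim edges alternately by $\alpha$ and $\beta$, and the spokes by $\gamma$. The rim nodes are junctions and the hub has even degree, so $Q$ is irreducible. The graphs have $6\cdot4+2=26$ nodes. A loop visits the fiber of $h$ at most twice, so its word traverses at most four of the six spokes. Lemma 4 gives equivalence.

Let $F$ consist of the rim and nodes $y_1,\dots,y_5$, where $y_i$ is adjacent to $w_0$ and $w_i$. Let $\varphi$ fix the rim and send each $y_i$ to $h$. A node above $w_0$ has only one neighbor above $h$, so a lift of $\varphi$ sends all $y_i$ to the same node. It therefore yields a lift of the identity. By Lemma 3c), $\hom(F,X)>\hom(F,X')$. Since $F-w_0$ is a tree, Subgraph GNNs and 3-WL separate the pair.

Choose $e_0$ on the rim. The neighborhood of a node above $h$ induces two 6-cycles in $X$ and one 12-cycle in $X'$. All other nodes have degree five. Thus only $X'$ has a loop of length eight whose first node is adjacent to all the others, and $6$-ℓWL⁺ separates the pair. ∎

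*Proof of ii).* Take a 9-cycle with edges labeled $\alpha,\beta,\gamma,\alpha,\beta,\gamma,\alpha,\beta,\gamma$. Add three hubs $h_\alpha,h_\beta,h_\gamma$. Join each cycle node to the hub of the label missing at that node, and join one further node $o$ to all three hubs. Every edge at $h_a$ gets the label $a$. Each hub now has degree four, and the other ten nodes are junctions.

A balanced set contains all or none of the edges meeting the cycle, and all or none of the edges at $o$. Parity at a hub forces the same choice for both. The full edge set is balanced, so the base is irreducible.

Replace each of the 21 edges by a path of three edges with the same label. This preserves irreducibility. The resulting graphs $X,X'$ have $10\cdot4+3\cdot2+42\cdot2=130$ nodes. Nodes above hubs have degree four, their neighbors have degree two, and all other nodes have degree three. By Lemma 3c), $X\not\cong X'$.

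Let $S$ consist of the twelve edges at the hubs, and suppose that the word of a loop traverses all of them. It visits each hub at most twice, so it traverses each edge of $S$ exactly once. The three edges of $S$ that lead toward $o$ form an edge cut. The word crosses this cut exactly three times, which is impossible for a closed walk. Lemma 4 finishes the proof. ∎

## D Appendix for Section 6

### D.1 Membership in $\mathsf{C_=P}$

Let $G\sqcup H$ have $n$ nodes. For a coloring $\chi$ with values in $\{1,\dots,n\}$, let $L_\chi(w,v)$ count the loops at $v$ with word $w$. Define
$$d_\chi(u,v)=[\chi(u)\ne\chi(v)]+\sum_w\big(L_\chi(w,u)-L_\chi(w,v)\big)^2,$$
where $w$ ranges over the words of length at most $\min(n,r+2)$. For the variant with chords, we also sum over chord sets. This is a nonnegative $\mathsf{GapP}$ function. It is positive exactly when one refinement step from $\chi$ gives $u$ and $v$ different colors. Now put
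$$\Phi(G,H)=\sum_{\chi_0,\dots,\chi_n}\ \prod_{t<n}\ \prod_{u,v:\ \chi_{t+1}(u)\ne\chi_{t+1}(v)}d_{\chi_t}(u,v).$$
The sum ranges over the sequences in which $\chi_0$ is constant and $\chi_n$ has different histograms on $G$ and $H$. By the closure properties, $\Phi\in\mathsf{GapP}$.

If the test separates the graphs, its own sequence of colorings, suitably renamed, contributes a positive term. Conversely, consider a positive term. We claim that each $\chi_t$ is a function of $c^{(t)}$. If this holds for $t$ and $c^{(t+1)}(u)=c^{(t+1)}(v)$, then $d_{\chi_t}(u,v)=0$, which forces $\chi_{t+1}(u)=\chi_{t+1}(v)$. The claim follows by induction, so the histograms of $c^{(n)}$ differ too. Hence the graphs are equivalent exactly when $\Phi(G,H)=0$.

### D.2 From Circuits to Graphs

Let $C$ be a circuit of NAND gates, and let $A=\mathbb F_2^3$.

**Lemma 5.** In polynomial time, one can construct a graph $B$ with a proper 3-edge-coloring, and functions $f_e:A\to\{0,1,-1\}$ for $e\in E(B)$, such that
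$$g:=\sum_{z:V(B)\to A}\ \prod_{uv\in E(B)}f_{uv}(z_u+z_v)=8\sum_x(-1)^{C(x)}.$$

*Proof.* Create a reference node $\rho$, a node for each gate, and a node for each wire, meaning an input or a gate output. Add the following edges.

- Join $\rho$ to each wire, using the indicator of $\{000,111\}$. For the output wire, change the value at $111$ to $-1$.
- Join $\rho$ to each gate, using the indicator of the triples $(s,t,\mathrm{NAND}(s,t))$.
- For $i=1,2,3$, join each gate to the wire at its $i$-th pin, using the indicator that the $i$-th coordinate is zero.

For each of the eight values of $z_\rho$, the nonzero terms correspond bijectively to the evaluations of $C$, and they have sign $(-1)^{C(x)}$.

Now replace each node of degree $d$ by a path with $d$ nodes, each taking one old edge. Give the path edges the indicator of $\{000\}$. This preserves the sum and removes parallel edges. The old edges form a matching and the paths can be colored alternately, which gives the edge coloring. ∎

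**The base.** Let $\Lambda$ have basis $\alpha_1,\alpha_2,\alpha_3,\beta,\eta_1,\eta_2$, and put $\alpha_4=\alpha_1+\alpha_2+\alpha_3$. We build $Q$ in four steps.

1. Label the edges of $B$ by $\alpha_1,\alpha_2,\alpha_3$ according to their colors.
2. At each $v\in V(B)$, attach pendant edges, called *spokes*: one for each of $\alpha_1,\dots,\alpha_4$ missing at $v$, and 252 with label $\beta$. Now $v$ has degree 256.
3. The number of new endpoints $p_i$ is $256|V(B)|-2|E(B)|$, which is even. Join them in a cycle labeled alternately by $\eta_1$ and $\eta_2$.
4. Take two copies of the result. Join the two copies of $p_i$ by an edge labeled $a_i+\eta_1+\eta_2$, where $a_i$ is the label of the spoke at $p_i$.

We call the copies of the $p_i$ *outer* nodes and all other nodes *inner* nodes.

At an outer node, a set of edges has label sum zero exactly if it contains all or none of the four edges. At an inner node, it has sum zero exactly if it contains all or none of the four $\alpha$-edges and an even number of $\beta$-edges. The outer nodes induce a connected graph, and every inner node has an $\alpha_4$-spoke. Hence $Q$ is irreducible. It is also connected with even degrees, so it has an Euler circuit.

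**The graphs.** An outer node $u$ has fiber $U_u^*$, of size 8. An inner node $v$ has fiber $A\times U_v^*$, of size 128, which is exactly half its degree. We denote the two coordinates by $z$ and $x$. On edges outside the two copies of $B$, we let $f_e$ be the constant 1, so no $z$-coordinate is needed there.

In the graph $Y(b)$, two nodes above the ends of an edge $e$ are adjacent if
$$f_e(z+z')=(-1)^{x(\lambda_e)+x'(\lambda_e)+b_e}.$$
The indicator of this condition is
$$\tfrac12\Big(|f_e(z+z')|+f_e(z+z')\,(-1)^{x(\lambda_e)+x'(\lambda_e)+b_e}\Big).\tag{1}$$
Put $Y=Y(0)$ and $Y'=Y(\mathbf 1_{e_0})$ for any edge $e_0$. Their degrees are bounded by an absolute constant, since the fiber sizes and the degrees of $Q$ are.

Adding one element of $A$ to every $z$, and the restriction of one functional on $\Lambda$ to every $x$, is an automorphism. These automorphisms act transitively on each fiber.

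### D.3 Counting Loops

Color $Y$ and $Y'$ by their fibers.

**Lemma 6.** If $g=0$, then $N_Y(w,K)=N_{Y'}(w,K)$ for all $w$ and $K$. If $g\ne0$, then $N_Y(w,\emptyset)\ne N_{Y'}(w,\emptyset)$ for every Euler circuit $w$ of $Q$.

*Proof.* Let $w=(u_0,\dots,u_{k-1})$. Let $F$ be the cycle on the positions $0,\dots,k-1$, or a single edge if $k=2$, together with the chords $\{0,i\}$ for $i\in K$. We may assume that $i\mapsto u_i$ is a homomorphism $F\to Q$ and that no node is visited more often than its fiber size. Otherwise both counts are zero. Each edge of $F$ inherits $\lambda$, $f$ and $b$ from its image.

**Step 1: expansion.** An *assignment* sends each position $i$ to a node in the fiber of $u_i$. The count for $Y(b)$ is the sum, over all injective assignments, of the product of (1) over $E(F)$. Expanding the product gives
$$N_{Y(b)}(w,K)=2^{-|E(F)|}\sum_{J\subseteq E(F)}(-1)^{\sum_{e\in J}b_e}\,T_J,$$
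where
$$T_J=\sum_{\text{injective}}\ \prod_i(-1)^{x_i(\sigma_i)}\prod_{ij\in J}f_{ij}(z_i+z_j)\prod_{ij\in E(F)\setminus J}|f_{ij}(z_i+z_j)|.$$
Here $\sigma_i$ is the sum of the labels of the $J$-edges at position $i$.

Let $D(J)$ be the set of edges of $Q$ with an odd number of preimages in $J$. Fix a node $u$ and $t\in U_u^*$, and add $t$ to all $x_i$ with $u_i=u$. This permutes the injective assignments and multiplies each term by $(-1)^{t(s)}$, where $s=\sum_{e\in D(J),\,e\ni u}\lambda_e$. Thus $T_J=0$ unless $D(J)$ is balanced. By irreducibility,
$$N_Y(w,K)-N_{Y'}(w,K)=2^{1-|E(F)|}\sum_{J:\ D(J)=E(Q)}T_J.\tag{2}$$

Injectivity only couples positions above the same node, and $f_e$ is constant outside the copies of $B$. So each $T_J$ is a product of one factor for each outer node and one factor for each copy of $B$.

**Step 2: the factor of a copy of $B$.** Fix $J$ with $D(J)=E(Q)$. Let $B_0$ be a copy of $B$ such that no chord has an end above $B_0$. We claim that the factor of $B_0$ equals $g$ times a nonzero number.

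Let $v\in V(B_0)$. The walk $w$ traverses all 256 edges at $v$, and it visits $v$ at most 128 times. Hence it visits $v$ exactly 128 times and traverses each of these edges exactly once. All these steps belong to $J$.

Call a visit to $v$ *active* if it uses an $\alpha$-edge, and let $m_v\in\{2,3,4\}$ be the number of active visits. An inactive visit uses two $\beta$-spokes. It has $\sigma_i=0$, so the summand does not depend on its assigned node. Summing over the inactive visits therefore contributes $(128-m_v)!$.

For the active visits, we remove injectivity by Möbius inversion over set partitions:
$$\sum_{\text{injective}}=\sum_\pi\ \prod_{P\in\pi}(-1)^{|P|-1}(|P|-1)!\sum_{\text{constant on the blocks of }\pi}.$$
Suppose that $\pi$ has more than one block. Each block $P$ then contains some but not all of the four $\alpha$-edges, so $\sum_{i\in P}\sigma_i\ne0$. The sum over the common $x$-coordinate of $P$ vanishes.

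Only the partition with one block remains. There, all active visits to $v$ share one value $z_v$, and the sum over $x$ gives 16. We do this at every $v\in V(B_0)$. Each edge $uv$ of $B_0$ then contributes $f_{uv}(z_u+z_v)$ exactly once, and the factor of $B_0$ is
$$g\cdot\prod_{v\in V(B_0)}16\,(-1)^{m_v-1}(m_v-1)!\,(128-m_v)!\,.$$
This proves the claim.

**Step 3: conclusion.** All chords lie above edges at $u_0$, and these edges meet at most one copy of $B$. So Step 2 always applies to at least one copy. If $g=0$, every term in (2) vanishes.

Now let $g\ne0$, let $w$ be an Euler circuit, and let $K=\emptyset$. The only term in (2) is $J=E(F)$. Step 2 applies to both copies of $B$, so their factors are nonzero. An outer node is visited twice, with the same nonzero $\sigma$ at both visits. Its factor is
$$\sum_{x\ne x'}(-1)^{x(\sigma)+x'(\sigma)}=-8.$$
Hence (2) is nonzero. ∎

### D.4 Proof of Theorem 3

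Membership was shown in Appendix D.1. For hardness, it remains to make the fibers recognizable in uncolored graphs.

Number the nodes of $Q$ from 1. In both $Y$ and $Y'$, attach a pendant path with $i$ new nodes to every node of the $i$-th fiber. Call the results $G$ and $H$. They have bounded degree and can be constructed in polynomial time.

Extend the fiber coloring by coloring each new node with its fiber and its position on the path. Old nodes have degree at least three and new nodes at most two. So 1-WL recognizes the pendant paths and their lengths, and this coloring is a function of the stable 1-WL coloring. The automorphisms from Appendix D.2 extend and act transitively on all color classes. New nodes lie only on loops of length two, whose counts agree in $G$ and $H$.

If $C$ accepts exactly half of its inputs, then $g=0$. By Lemmas 6 and 1a), $G$ and $H$ are $\infty$-ℓWL⁺ equivalent, and hence equivalent under every test in the theorem. Otherwise $g\neq0$. By Lemmas 6 and 1b), they are separated by $r$-ℓWL for $r=|E(Q)|-2$, and hence also by $r$-ℓWL⁺ and by both limits. ∎
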